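# Normal and stable limits for selection criteria in spline regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the limit law of the estimated smoothing parameter for the Kou–Efron family of selection criteria, which contains generalized maximum likelihood (GML), $C_p$ and the extended exponential (EE) criterion. The data follow the marginal density of one member of the family, and another member with the same power transformation is minimized globally. We treat splines of order $m>d/2$ on a $d$-dimensional cube. The design may be a grid, or a quantile design or independent sample from any distribution that is not purely singular. The true degrees of freedom tend to infinity and are $o(n)$. It is shown that (a) the limit is normal, normal at a logarithmically slower rate, or totally skewed stable, according to an explicit inequality; (b) the normal limit stated by Kou (2003) holds exactly in the first case; (c) under the $C_p$ density GML is consistent, with a stable limit of index $1+d/(2m)$; (d) under the GML density $C_p$ loses efficiency by the factor $(4m+2d)/(3d)$, as does generalized cross validation when the variance is unknown and the degrees of freedom are suitably capped.

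*Key words or phrases:* Smoothing splines – $C_p$ – Generalized maximum likelihood – Extended exponential criterion – Stable law – Eigenvalue

## 1. Introduction

Consider the regression model $y_j=f(x_j)+\varepsilon_j$, $j=1,\dots,n$, with design points in $I=[0,1]^d$ and errors of variance $\sigma^2$. Fix an integer $m>d/2$ and write
$$\gamma=\frac d{2m}\in(0,1),\qquad J_\Omega(f)=\sum_{|\iota|=m}\frac{m!}{\iota!}\int_\Omega(\partial^\iota f)^2 .$$
The smoothing spline of order $m$ minimizes $\sum_j[y_j-f(x_j)]^2+\lambda J_{\mathbb R^d}(f)$. The choice $d=1$, $m=2$ gives the cubic spline, and $d\ge2$ gives thin plate splines (Wahba, 1990).

The fitted values are $A_\lambda\mathbf y$. The eigenvectors of $A_\lambda$ do not depend on $\lambda$, and its eigenvalues have the form $1/(1+\lambda k)$. The value $k=0$ belongs to the polynomials of degree less than $m$, and so occurs at most $m_0=\binom{m-1+d}{d}$ times. We list the other values as $0<k_1\le\dots\le k_\nu\le\infty$, where $\infty$ arises only from tied design points, and put
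$$a_{\lambda i}=1/(1+\lambda k_i),\qquad b_{\lambda i}=1-a_{\lambda i}.$$
Sums over $i$ run from $1$ to $\nu$ unless indicated.

The usual rules for choosing $\lambda$ are $C_p$ (Mallows, 1973), generalized cross validation or GCV (Craven and Wahba, 1979), and GML (Wecker and Ansley, 1983; Wahba, 1985). Efron (2001) and Kou and Efron (2002) placed $C_p$, GML and the EE criterion in a family indexed by $(p,q)$. Each member is maximum likelihood for its own marginal density. This raises the question of how one member behaves under the density of another.

For the Gaussian density of GML, Stein (1990) proved that GCV has twice the asymptotic variance of GML for linear splines on equally spaced points, and made conjectures for higher orders. Krivobokova (2013) proved asymptotic normality of both types of estimator for univariate penalized splines. Maximum likelihood for noisy Gaussian fields is studied by Chen, Simpson and Ying (2000), Tang, Zhang and Banerjee (2021) and Castruccio (2026). Frequentist properties of the $(p,q)$ family are given in Kou (2004).

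The closest work is Kou (2003), on cubic splines with equally spaced or quantile designs. Its Theorem 4.1 states that the $(p_2,q)$-estimator is asymptotically normal under the $(p_1,q)$-density, with an explicit variance and no restriction on $p_1,p_2$. Three losses of efficiency are deduced: $10/3$ for $C_p$ under the GML density, $\infty$ for GML under the $C_p$ density, and at most $1.543$ for EE. We show that the theorem needs a restriction, and we find the limit law for all $p_1,p_2,q$. Under the design condition of Section 2, and when the true degrees of freedom tend to infinity and are $o(n)$, the results are as follows.

- The global minimizer of the criterion is consistent. Its limit law is determined by the sign of $p_1+1-2p_2-q\gamma$. A negative sign gives Kou's normal limit. Zero gives a normal limit with an extra logarithm and at most half the stated variance. A positive sign gives a stable limit.
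- GML under the $C_p$ density is always in the stable case. For cubic splines with fixed $\lambda$, its error has exact order $n^{-1/20}$, the stable index is $5/4$, and it oversmooths with limiting probability $4/5$. The variance formula of Kou (2003) diverges in this case.
- The factor $10/3$ is a case of $(4m+2d)/(3d)$. For each $q$, the exponent $p_2=3/2$ used by EE is the unique minimizer of the worst loss over $1\le p_1\le2$.

To our knowledge the critical and stable limits are new. In the normal case, the additions are the general design and dimension and the treatment of the global minimizer.

Section 2 studies the eigenvalues and Section 3 recalls the criteria. Section 4 contains the main theorem. Section 5 gives two extensions for the Gaussian model, and Section 6 discusses limitations. The longer proofs are in the appendix.

## 2. Bounds and limiting behavior of the eigenvalues for general designs

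The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $i$. Our first bound needs no assumption on the design.

**Proposition 2.1.** *There is $c=c(m,d)>0$ such that $k_i\ge c\,i^{1/\gamma}/n$ for every design in $I$ and every $i$.*

*Proof.* See the appendix.

Let $\mu_n$ be the empirical distribution of the design. Let $\mathcal P_R$ be the partition of $I$ into $R^d$ congruent cubes, half-open except along the upper faces of $I$. We assume that, for some probability measure $G$ on $I$,
$$\Delta_n(R_n):=\sum_{Q\in\mathcal P_{R_n}}|\mu_n(Q)-G(Q)|\to0\quad\text{whenever }R_n^d/n\to0. \tag{2.1}$$

**Lemma 2.2.** *Condition (2.1) holds for regular grids with $G$ uniform. For any $G$, it holds for the quantile design $x_j=G^{-1}((2j-1)/(2n))$ when $d=1$, and almost surely for an independent sample from $G$.*

*Proof.* For a grid $\Delta_n(R)=O(Rn^{-1/d})$ when $R^d\le n$, and for quantiles $\Delta_n(R)\le R/n$. For a sample, $E\Delta_n(R)\le\sum_Q\{G(Q)/n\}^{1/2}\le(R^d/n)^{1/2}$. Moving one point changes $\Delta_n(R)$ by at most $2/n$. By the bounded differences inequality, $\Delta_n(R)$ exceeds its mean by $n^{-1/4}$ with probability at most $e^{-\sqrt n/2}$. Take a union over $R\le n$ and apply the Borel–Cantelli lemma. □

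For a random design, all later statements are conditional on the design. Let $g$ be the density of the absolutely continuous part of $G$. We assume throughout that $\int g>0$, and set
$$C_G=\omega\int_Ig^\gamma,\qquad \omega=(2\pi)^{-d}\operatorname{vol}\{\xi\in\mathbb R^d:|\xi|\le1\}.$$

**Theorem 2.3.** *Assume (2.1). For every $\epsilon>0$ there are $i_0$ and $\epsilon_0>0$ such that*
$$\left|\frac{nk_i}{(i/C_G)^{1/\gamma}}-1\right|\le\epsilon\qquad\text{for }i_0\le i\le\epsilon_0n .$$

*Proof.* See the appendix.

The true smoothing parameter $\lambda=\lambda_n$ may vary with $n$. We write $a_i=a_{\lambda i}$ and $b_i=b_{\lambda i}$ at this value, and assume
$$N:=C_G(n/\lambda)^\gamma\to\infty,\qquad N/n\to0. \tag{2.2}$$

**Corollary 2.4.** *Under (2.1) and (2.2), for $r>\gamma$ and $s>-\gamma$,*
$$\sum_ia_i^rb_i^s\sim\gamma B(r-\gamma,s+\gamma)\,N,$$
*where $B$ is the beta function.*

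*Proof.* See the appendix.

In particular $\operatorname{tr}A_\lambda\sim N\pi\gamma/\sin\pi\gamma$, so $N$ has the order of the true degrees of freedom. We abbreviate $B_\gamma(s)=B(2-\gamma,\gamma+s)$.

*Remark 1.* For cubic splines on quantile designs, Kou (2003) uses the eigenvalue formula of Speckman (1985) in the range $i=o(n^{2/5})$. His Theorem 5.1 obtains Corollary 2.4 for $r>5/4$, assuming $\lambda\log n\to\infty$ and $n^{1-\epsilon}/\lambda\to\infty$. Here only $n/\lambda\to\infty$ and $n^3\lambda\to\infty$ are needed. His equally spaced designs with spacing $n^{-\rho}$ are also covered, by rescaling the interval. For thin plate splines, Utreras (1988) gives the order of $k_i$ on quasi-uniform designs. Our proof of Theorem 2.3 adapts the bracketing method that Birman and Solomyak (1980) use for a fixed measure.

## 3. Selecting the smoothing parameter

### 3.1. The criteria

Let $z_i$ be the coordinate of $\mathbf y/\sigma$ along the eigenvector belonging to $k_i$. Until Theorem 5.2, $\sigma$ is known. For $p,q\ge1$ put
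$$u_i=|z_i|^{2/q},\qquad c_q=\frac{\sqrt\pi}{2^{1/q}\Gamma(1/2+1/q)}.$$
The $(p,q)$-estimator $\hat\lambda^{(p,q)}$ minimizes, over all $\lambda'>0$,
$$\sum_i\Big\{c_qb_{\lambda'i}^{p/q}u_i-p\int_1^{b_{\lambda'i}^{1/q}}x^{p-2}\,dx\Big\}. \tag{3.1}$$
The pairs $(1,1)$, $(2,1)$ and $(3/2,3/2)$ give GML, $C_p$ and EE.

### 3.2. The marginal densities

Fix $C_0>0$. Under the $(p_1,q)$-density the $u_i$ are independent. They are gamma variables if $p_1=1$. Otherwise they are exponentially tilted positive stable variables, as in Hougaard (1986). Put
$$Y_i=c_qb_i^{1/q}u_i,\qquad\beta_1=\frac{p_1-1}q,\qquad\kappa=C_0c_q^{p_1-1},\qquad\tau_i=\kappa b_i^{\beta_1}.$$
The cumulant generating function (3.12) of Kou (2003) is equivalent to the following, which may be taken as the definition:
$$\log Ee^{-\theta(Y_i-1)}=\tau_i\,h(\theta/\tau_i),\qquad\theta\ge0, \tag{3.2}$$
where $h(0)=h'(0)=0$ and $h''(x)=p_1^{-1}(1+x)^{-1-1/p_1}$. Thus $Y_i\ge0$, $EY_i=1$ and $\operatorname{var}Y_i=1/(p_1\tau_i)$. Also
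$$0\le h(x)\le\min\{x,\ x^2/(2p_1)\},\qquad h(x)\sim x^2/(2p_1)\quad(x\to0). \tag{3.3}$$

The maximum likelihood estimator for this density is $\hat\lambda^{(p_1,q)}$. The case $p_1=q=1$, $C_0=1/2$ is the Gaussian model $z_i\sim\mathcal N(0,1/b_i)$ that motivates GML. The case $p_1=2$, $q=1$ is Efron's inverse Gaussian density for $C_p$.

## 4. Limit laws and marginal Bayesian efficiency

Put $\beta_2=(p_2-1)/q$. For $1<\alpha<2$, let $S_\alpha$ be the centered stable variable, totally skewed to the right, with $Ee^{-\theta S_\alpha}=\exp(\theta^\alpha)$ for $\theta\ge0$.

**Theorem 4.1.** *Fix $p_1,p_2,q\ge1$. Assume (2.1) and (2.2), and let the data follow the $(p_1,q)$-density. With probability tending to one, the $(p_2,q)$-criterion has a unique global minimizer $\hat\lambda$. Its limit law is as follows.*

*(i) If $\beta_1<2\beta_2+\gamma$, then*
$$\sqrt N\Big(\frac{\hat\lambda}\lambda-1\Big)\Longrightarrow\mathcal N\Big(0,\ \frac{q^2B_\gamma(2\beta_2-\beta_1)}{p_1\kappa\gamma B_\gamma(\beta_2)^2}\Big).$$

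*(ii) If $\beta_1=2\beta_2+\gamma$, then*
$$\sqrt{\frac N{\log N}}\Big(\frac{\hat\lambda}\lambda-1\Big)\Longrightarrow\mathcal N\Big(0,\ \frac{q^2}{p_1\kappa\gamma(\beta_1+\gamma)B_\gamma(\beta_2)^2}\Big).$$

*(iii) If $\beta_1>2\beta_2+\gamma$, then $\alpha=(\beta_1+\gamma)/(\beta_1-\beta_2)$ lies in $(1,2)$, and*
$$N^{1-1/\alpha}\Big(\frac{\hat\lambda}\lambda-1\Big)\Longrightarrow-\frac{qK^{1/\alpha}}{\gamma B_\gamma(\beta_2)}\,S_\alpha,\qquad K=\frac{\gamma\kappa^{1-\alpha}B(2-\alpha,\ \alpha-1+1/p_1)}{p_1(\beta_1+\gamma)(\alpha-1)}.$$

The proof combines two propositions about the score and the curvature of (3.1). Up to constant factors, these are
$$\Xi=\sum_ia_iw_i(Y_i-1),\qquad T=\sum_ia_i^2w_i,\qquad\text{where }w_i=b_i^{\beta_2}.$$

**Proposition 4.2.** *Assume (2.1) and (2.2). Let the $Y_i$ be any independent nonnegative variables with mean one, with variances bounded uniformly over $n$ and $i>N$, and with $E|\Xi|=o(N)$. With probability tending to one, the $(p_2,q)$-criterion has a unique global minimizer, and*
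$$\log(\hat\lambda/\lambda)=-q\{1+o_P(1)\}\,\Xi/T .$$

**Proposition 4.3.** *In cases (i), (ii) and (iii) of Theorem 4.1, let $s_n$ be $\sqrt N$, $\sqrt{N\log N}$ and $N^{1/\alpha}$ respectively. Then $E|\Xi|=O(s_n)$, and $\Xi/s_n$ converges in law, respectively, to*
$$\mathcal N\Big(0,\frac{\gamma B_\gamma(2\beta_2-\beta_1)}{p_1\kappa}\Big),\qquad\mathcal N\Big(0,\frac{\gamma}{p_1\kappa(\beta_1+\gamma)}\Big),\qquad K^{1/\alpha}S_\alpha .$$

Both are proved in the appendix.

*Proof of Theorem 4.1.* By Proposition 2.1, $b_i\ge c$ for $i>N$, so the variances of these $Y_i$ are bounded. Since $s_n=o(N)$, Proposition 4.2 applies. Corollary 2.4 gives $T\sim\gamma B_\gamma(\beta_2)N$. The limits now follow from Proposition 4.3. □

*Remark 2.* Here is an informal reason for the stable law. When $b_i$ is small, the variance of the $i$th term of $\Xi$ comes from a jump of size about $b_i^{\beta_2-\beta_1}$, which has probability about $b_i^{\beta_1}$. Since $b_i\approx(i/N)^{1/\gamma}$, such jumps are unlikely to occur at indices much below $N^{\beta_1/(\beta_1+\gamma)}$. In case (iii) those indices carry almost all of $\operatorname{var}\Xi$. The largest jumps that do occur have size $N^{1/\alpha}$.

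Theorem 4.1 of Kou (2003) asserts that $(\hat\lambda-\lambda)/\sqrt{V_n}\Rightarrow\mathcal N(0,1)$, where
$$V_n=\frac{q^2\lambda^2}{p_1\kappa T^2}\sum_ia_i^2b_i^{2\beta_2-\beta_1}.$$
The proof given there invokes Lyapunov's theorem, whose hypothesis does not always hold. The exact range of validity is the following.

**Corollary 4.4.** *In the setting of Theorem 4.1, $(\hat\lambda-\lambda)/\sqrt{V_n}$ converges in law to $\mathcal N(0,1)$ in case (i), to $\mathcal N(0,\gamma/(\beta_1+\gamma))$ in case (ii), and to $0$ in case (iii).*

*Proof.* See the appendix.

In case (ii) we have $\beta_1\ge\gamma$, so the limiting variance is at most $1/2$.

**Corollary 4.5.** *Assume (2.1) and (2.2), and let the data follow the $C_p$ density. Then $N^{\gamma/(1+\gamma)}(\hat\lambda^{GML}/\lambda-1)$ converges in law to a negative multiple of $S_{1+\gamma}$, and $P(\hat\lambda^{GML}>\lambda)\to1/(1+\gamma)$. For cubic splines,*
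$$N^{1/5}\Big(\frac{\hat\lambda^{GML}}\lambda-1\Big)\Longrightarrow-\frac{8\sqrt2}{3\pi}\Big(\frac{4\Gamma(3/4)^2}{5\sqrt\pi}\Big)^{4/5}C_0^{-1/5}\,S_{5/4}.$$

*Proof.* Apply case (iii) with $\beta_1=1$ and $\beta_2=0$. Then use $P(S_\alpha<0)=1/\alpha$ (Bertoin, 1996, Chapter VIII). □

For cubic splines with fixed $\lambda$, GML therefore converges at the rate $n^{-1/20}$, while $C_p$ converges at the rate $n^{-1/8}$. The relative loss of efficiency is infinite, as Kou concluded, but GML remains consistent. It usually oversmooths, and its largest errors are on the side of undersmoothing.

Define the loss of efficiency $E(p_1,q;p_2,q)$ as the ratio of the variances of the limit laws of $\hat\lambda^{(p_2,q)}$ and $\hat\lambda^{(p_1,q)}$ under the $(p_1,q)$-density. In cases (ii) and (iii), where the rates differ, set it equal to $\infty$.

**Corollary 4.6.** *Assume (2.1) and (2.2). In case (i),*
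$$E(p_1,q;p_2,q)=\frac{B_\gamma(2\beta_2-\beta_1)B_\gamma(\beta_1)}{B_\gamma(\beta_2)^2}.$$
*In particular $E(1,1;2,1)=(4m+2d)/(3d)$. For every $q\ge1$, the worst loss $\sup_{1\le p_1\le2}E(p_1,q;p_2,q)$ is minimized over $p_2\ge1$ at $p_2=3/2$, and only there.*

*Proof.* The two formulas follow from Theorem 4.1(i). Put $\phi(p)=\log B_\gamma((p-1)/q)$ for $p>1-q\gamma$, and $\phi(p)=\infty$ otherwise. By Hölder's inequality $\phi$ is strictly convex where it is finite, and
$$\log E(p_1,q;p_2,q)=\phi(p_1)+\phi(2p_2-p_1)-2\phi(p_2).$$
For $p_2=3/2$ this is convex in $p_1$ and symmetric about $3/2$. Its maximum is therefore the common finite value at $p_1=1$ and $p_1=2$.

At $p_1=1$, the derivative in $p_2$ is $2\phi'(2p_2-1)-2\phi'(p_2)$, which is positive for $p_2>1$. So every $p_2>3/2$ does strictly worse. At $p_1=2$, the derivative is $2\phi'(2p_2-2)-2\phi'(p_2)$, which is negative for $p_2<2$ wherever the loss is finite. So every $p_2<3/2$ does strictly worse. □

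For cubic splines and $q=3/2$, the minimum is Kou's value $1.543$. No other exponent $p_2$ with this $q$ matches it.

## 5. The Gaussian model

In the Gaussian model, $c_qb_i^{1/q}|z_i|^{2/q}$ has mean one for every $q$. The criterion therefore need not share its value of $q$ with the density.

**Theorem 5.1.** *Assume (2.1) and (2.2), and let the $z_i\sim\mathcal N(0,1/b_i)$ be independent. For all $p,q\ge1$, with $\beta=(p-1)/q$,*
$$\sqrt N\Big(\frac{\hat\lambda^{(p,q)}}\lambda-1\Big)\Longrightarrow\mathcal N\Big(0,\ \frac{q^2v_qB_\gamma(2\beta)}{\gamma B_\gamma(\beta)^2}\Big),\qquad v_q=\frac{\sqrt\pi\,\Gamma(1/2+2/q)}{\Gamma(1/2+1/q)^2}-1 .$$

*Proof.* The $Y_i$ are independent and identically distributed, with mean one and variance $v_q$. The coefficients in $\Xi$ are at most one, and $\operatorname{var}\Xi\sim v_q\gamma B_\gamma(2\beta)N$. Apply Lindeberg's theorem and Proposition 4.2. □

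For cubic splines, EE thus loses a factor of about $1.63$ relative to GML under the GML density, against $10/3$ for $C_p$.

Stein's comparison concerns unknown $\sigma$. The criteria for GCV and GML are then, respectively,
$$\frac{\sum_ib_{\lambda'i}^2z_i^2}{(\sum_ib_{\lambda'i})^2}\qquad\text{and}\qquad\nu\log\sum_ib_{\lambda'i}z_i^2-\sum_i\log b_{\lambda'i}. \tag{5.1}$$
Their minimizers do not depend on the scale of the $z_i$. GCV can have a minimum near interpolation (Wahba and Wang, 1995), and we exclude that region by capping the degrees of freedom.

**Theorem 5.2.** *In the setting of Theorem 5.1, minimize the criteria (5.1) over $\{\lambda'\in(0,\infty]:\operatorname{tr}A_{\lambda'}\le K_n\}$, where $N=o(K_n)$ and $K_n=o(n)$. For any minimizers, $\sqrt N(\hat\lambda/\lambda-1)$ is asymptotically normal with mean zero. The limiting variance is*
$$v=\frac{2\sin\pi\gamma}{\pi\gamma(1-\gamma)}\quad\text{for GML},\qquad\frac{4m+2d}{3d}\,v\quad\text{for GCV}.$$

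*Proof.* See the appendix.

The ratio is $2$ for linear splines, as Stein proved for equal spacing. It is $10/3$ for cubic splines, $14/3$ for quintic splines, and $2$ for the usual thin plate spline in the plane.

## 6. Discussion

The design enters the limit laws only through the constant $C_G$ in $N$. The spline enters only through Proposition 2.1 and Theorem 2.3. The results therefore extend to any smoother of the same form whose eigenvalues satisfy those two statements with some $\gamma\in(0,1)$.

We have not treated purely singular or unbounded design distributions, or degrees of freedom proportional to $n$. Outside the Gaussian model, the criterion and the density must have the same $q$. Finally, our efficiencies compare limit laws of $\hat\lambda$. They are not statements about its moments or about the risk of the fitted curve.

## Appendix: Detailed proofs

The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. The finite values $k$ are the eigenvalues of the form
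$$\mathbf v\mapsto\min\{J_{\mathbb R^d}(f):f(x_j)=v_j\text{ for all }j\}.$$
Hence the number $F_n(s)$ of values $k<s/n$, zeros included, is the index of $J_{\mathbb R^d}(f)-s\int f^2d\mu_n$.

For a finite measure $\mu$ on $I$, let $\operatorname{ind}^+(\mu)$ and $\operatorname{ind}^-(\mu)$ be the indices of $J_I(f)-\int f^2d\mu$ on $H^m(I)$ and $H_0^m(I)$ respectively.

*Proof of Proposition 2.1.* Let $Q$ be a cube of side $1/R$, and let $f$ be orthogonal in $L^2(Q)$ to the polynomials of degree less than $m$. The Sobolev and Poincaré inequalities and scaling give
$$\sup_Qf^2\le CR^{d-2m}J_Q(f). \tag{A.1}$$

Take a finite-dimensional subspace of $H^m(I)$ on which $J_I(f)-\int f^2d\mu$ is negative definite. Imposing the above orthogonality on every $Q\in\mathcal P_R$ lowers its dimension by at most $m_0R^d$. Let $f_1,\dots,f_l$ be a $J_I$-orthonormal basis of what remains. The sum $\sum_jf_j(x)^2$ is the squared norm of evaluation at $x$, so by (A.1) it is at most $CR^{d-2m}$. Therefore
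$$l\le\sum_j\int f_j^2d\mu\le CR^{d-2m}\mu(I).$$
Choosing $R=\max\{1,\lceil\mu(I)^{1/(2m)}\rceil\}$ gives
$$\operatorname{ind}^+(\mu)\le C\{1+\mu(I)^\gamma\}. \tag{A.2}$$
Since $F_n(s)\le\operatorname{ind}^+(s\mu_n)$, we get $i\le C\{1+(nk_i)^\gamma\}$.

It remains to show that $nk_1\ge c$. Suppose $k_1<\infty$. Let $\mathbf v$ be a unit eigenvector for $k_1$, let $f$ be its minimal interpolant, and let $P$ be the $L^2(I)$ projection of $f$ on the polynomials of degree less than $m$. The vector $\mathbf v$ is orthogonal to $(P(x_j))_j$. So (A.1) gives $1\le\sum_j\{f(x_j)-P(x_j)\}^2\le Cnk_1$. □

*Proof of Theorem 2.3.* It suffices to show, along any sequence of sample sizes, that
$$F_n(s)\sim C_Gs^\gamma\qquad\text{if }s\to\infty\text{ and }s^\gamma/n\to0. \tag{A.3}$$
Indeed, if the theorem failed for some $\epsilon\in(0,1)$, it would fail along a sequence with $i\to\infty$ and $i/n\to0$. This would contradict (A.3) at $s=(1\pm\epsilon)(i/C_G)^{1/\gamma}$.

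Let $W^\pm(\tau)=\operatorname{ind}^\pm(\tau\,dx)$ for $\tau>0$, and $W^\pm(\tau)=0$ otherwise. We use the classical Weyl law for the form $J_I$ on $H^m(I)$ and on $H^m_0(I)$:
$$W^\pm(\tau)\sim\omega\tau^\gamma\qquad(\tau\to\infty). \tag{A.4}$$
See Maruo and Tanabe (1971) or Birman and Solomyak (1980).

*Step 1: continuity.* Suppose that measures $\pi_j$ on $I$ converge weakly to $\tau\,dx$, where $\tau\ge0$. The unit ball of $H^m(I)$ is precompact in $C(I)$. Hence, for each $\epsilon>0$ and all large $j$,
$$\Big|\int f^2d\pi_j-\tau\int f^2\Big|\le\epsilon\Big\{J_I(f)+\int f^2\Big\}\qquad\text{for all }f\in H^m(I).$$
Choose $\epsilon$ so small that $(\tau+\epsilon)/(1-\epsilon)\le\tau+1$ and $(\tau-\epsilon)/(1+\epsilon)\ge\tau-1$. Then, for all large $j$,
$$W^-(\tau-1)\le\operatorname{ind}^-(\pi_j)\le\operatorname{ind}^+(\pi_j)\le W^+(\tau+1). \tag{A.5}$$

*Step 2: bracketing.* Fix $\theta\ge1$ and put $R=\lceil(s/\theta)^{1/(2m)}\rceil$. Then $\theta_n=sR^{-2m}\to\theta$ and $R^d\sim(s/\theta)^\gamma=o(n)$. For $x\in I$, let $Q\in\mathcal P_R$ be the cell containing $x$. Let $\mu_n^x$ be $R^d$ times the image of $\mu_n|_Q$ under the translation and dilation that map $\bar Q$ onto $I$.

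Restricting functions to the cells bounds $F_n(s)$ above by a sum of indices on the spaces $H^m(Q)$. Extending functions in $H_0^m(Q)$ by zero bounds it below. After rescaling, the two bounds read
$$\int_I\operatorname{ind}^-(\theta_n\mu_n^x)\,dx\le\frac{F_n(s)}{R^d}\le\int_I\operatorname{ind}^+(\theta_n\mu_n^x)\,dx. \tag{A.6}$$

*Step 3: passage to the limit.* Define $G_n^x$ from $G$ as $\mu_n^x$ was defined from $\mu_n$. For each fixed $l$,
$$\int_I\sum_{P\in\mathcal P_l}|\mu_n^x(P)-G_n^x(P)|\,dx=\Delta_n(lR)\to0.$$
By the Lebesgue differentiation theorem for measures, $G_n^x(P)\to g(x)l^{-d}$ for almost every $x$. A diagonal argument shows that every subsequence has a further subsequence along which, for almost every $x$, $\mu_n^x$ converges weakly to $g(x)$ times Lebesgue measure.

Since $\int\mu_n^x(I)\,dx=1$, (A.2) shows that the integrands in (A.6) are bounded in $L^{1/\gamma}$. They are therefore uniformly integrable. Fatou's lemma in both directions and (A.5) give
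$$\theta^{-\gamma}\int_IW^-(\theta g-1)\le\liminf\frac{F_n(s)}{s^\gamma}\le\limsup\frac{F_n(s)}{s^\gamma}\le\theta^{-\gamma}\int_IW^+(\theta g+1).$$
Let $\theta\to\infty$. By (A.4) and dominated convergence, with majorant $C(1+g^\gamma)$, both ends tend to $C_G$. □

From now on put $\eta_i=\lambda k_i$. Proposition 2.1 and Theorem 2.3 say that
$$\eta_i\ge c(i/N)^{1/\gamma}\ \text{ for all }i,\qquad\eta_i\sim(i/N)^{1/\gamma}\ \text{ if }i\to\infty,\ i/n\to0. \tag{A.7}$$

**Lemma A.1.** *Let $M\to\infty$ with $M=o(n)$, and put $\epsilon_n=(M/N)^{1/\gamma}$. Suppose $\psi_n\to\psi$ locally uniformly on $(0,\infty)$, with $\psi$ continuous. Suppose also that $\psi_n(\infty)=0$ and $|\psi_n(z)|\le C\min(z^{-e},z^{-r})$, where $0\le e<\gamma<r$. Then*
$$\frac1M\sum_i\psi_n(\eta_i/\epsilon_n)\to\gamma\int_0^\infty\psi(z)z^{\gamma-1}dz .$$

*Proof.* Set $\eta_i=\infty$ for $i>\nu$. The left side equals $\int_0^\infty\psi_n(\eta_{\lceil Mu\rceil}/\epsilon_n)\,du$. By (A.7), the argument of $\psi_n$ tends to $u^{1/\gamma}$ and is at least $cu^{1/\gamma}$. Dominated convergence applies. □

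*Proof of Corollary 2.4.* Take $M=N$ and $\psi_n(z)=z^s(1+z)^{-r-s}$ in Lemma A.1. □

*Proof of Proposition 4.2.* Write $p=p_2$ and $\lambda'=\lambda e^t$, and put
$$r_i(t)=(b_{\lambda'i}/b_i)^{1/q}=\{1+a_i(e^{-t}-1)\}^{-1/q}.$$
The criterion (3.1), minus its value at $t=0$, is $L=\mathcal A-\mathcal B$, where
$$\mathcal A(t)=\sum_iw_i(r_i^p-1)Y_i,\qquad\mathcal B(t)=p\sum_iw_i\int_1^{r_i}x^{p-2}dx .$$
Both functions are nondecreasing. We also have $L=D+Z$, where
$$D(t)=\sum_iw_i\Phi(r_i),\qquad Z(t)=\sum_iw_i(r_i^p-1)(Y_i-1),\qquad\Phi(r)=p\int_1^rx^{p-2}(x-1)\,dx.$$
The function $D$ is nonnegative, and it increases as $t$ moves away from zero in either direction.

For later use we allow a perturbation $L_\zeta=L+\zeta\mathcal A$, where $\zeta=\zeta_n$ is any random sequence tending to zero in probability. We first show that, for every $\epsilon>0$,
$$P\{L_\zeta(t)>0\text{ for all }t\in(-\infty,\infty]\text{ with }|t|\ge\epsilon\}\to1. \tag{A.8}$$

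We use the following standard contraction inequality. For independent centered $X_i$ and constants $|c_i|\le1$,
$$E\Big|\sum c_iX_i\Big|\le2E\Big|\sum X_i\Big|. \tag{A.9}$$
By convexity it is enough to check this for $c_i=\pm1$. One then splits the sum by sign and applies Jensen's inequality to each part.

*Step 1: bounded $t$.* Fix $t_0\ge1$. On $[-t_0,t_0]$, the first three derivatives of $r_i^p$ and of $\Phi(r_i)$ are $O(a_i)$, uniformly in $i$. By (A.9), $E|Z^{(j)}(t)|\le CE|\Xi|$ there, for $j=1,2,3$. Integrating in $t$ from zero gives
$$\sup_{|t|\le t_0}(|Z|+|Z'|+|Z''|)=o_P(N). \tag{A.10}$$
Corollary 2.4 gives $\sum a_i=O(N)$. Hence $|D'''|\le CN$ and $\sup(|\mathcal A|+|\mathcal A'|)=O_P(N)$ on this interval. Direct differentiation gives
$$D'(0)=0,\qquad D''(0)=pT/q^2,\qquad Z'(0)=p\Xi/q. \tag{A.11}$$

Since $T\asymp N$, we have $D''\ge cN$ on a fixed neighborhood of zero. By monotonicity, $D(t)\ge c_\epsilon N$ for all $|t|\ge\epsilon$. On $[-t_0,t_0]$ we have $L_\zeta=D+o_P(N)$ uniformly. This proves (A.8) for $\epsilon\le|t|\le t_0$.

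*Step 2: $t\ge t_0$.* When $\zeta>-1$, monotonicity gives
$$L_\zeta(t)\ge L_\zeta(t_0)-\{\mathcal B(\infty)-\mathcal B(t_0)\}.$$
Using $x^{p-2}\le1/x$ on $(0,1]$ and then (A.7),
$$\mathcal B(\infty)-\mathcal B(t_0)\le\frac pq\sum_i\log\Big(1+\frac{e^{-t_0}}{\eta_i}\Big)\le\frac{pN}q\int_0^\infty\log\Big(1+\frac{e^{-t_0}}{cu^{1/\gamma}}\Big)du=CNe^{-\gamma t_0}. \tag{A.12}$$
The integral is finite because $\gamma<1$, and $C$ does not depend on $t_0$. On the other hand, $L_\zeta(t_0)\ge D(1)-o_P(N)$, and $D(1)\ge cN$. So (A.8) holds on $[t_0,\infty]$ once $t_0$ is a large enough constant.

*Step 3: $t\le-t_0$.* Put $d_i=1-r_i^p$ and $H(t)=\min(n,Ne^{\gamma|t|})$. The $d_i$ are nonincreasing in $i$, and $0\le d_i\le\min\{1,(p/q)e^{|t|}/\eta_i\}$. Hence (A.7) gives $\sum d_i\le CH(t)$.

To bound $D$ below, take $\epsilon_0$ from Theorem 2.3 with tolerance $1/2$. Take $t_0$ so large that $(e^{t_0}/2)^\gamma\ge4$. For large $n$, at least $cH(t)$ indices satisfy
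$$N<i\le\min\{\epsilon_0n,\ N(e^{|t|}/2)^\gamma\}.$$
Each of them has $1/2\le\eta_i\le e^{|t|}$. It follows that $w_i\ge3^{-\beta_2}$ and $a_i(e^{|t|}-1)\ge1/3$, so $w_i\Phi(r_i)\ge c$. Thus $D(t)\ge cH(t)$ for all $t\le-t_0$.

To bound $Z$, let $U_j=\sum_{i\le j}w_i(Y_i-1)$ and $\chi_n=\max_j|U_j|/(j+N)$, and put $j_0=\lfloor N\rfloor$. For large $n$ we have $a_i\ge1/3$ when $i\le j_0$, so (A.9) gives $E|U_{j_0}|=o(N)$. Doob's inequality then gives $\max_{j\le j_0}|U_j|=o_P(N)$. The remaining terms have bounded variances, so the Hájek–Rényi inequality gives
$$P\Big\{\max_{j>j_0}|U_j-U_{j_0}|/j>\epsilon\Big\}\le C\epsilon^{-2}\sum_{j>j_0}j^{-2}\to0.$$
Hence $\chi_n=o_P(1)$. Summing by parts, with $d_{\nu+1}=0$,
$$|Z(t)|\le\sum_j(d_j-d_{j+1})|U_j|\le\chi_n\Big(\sum_jd_j+N\Big)\le C\chi_nH(t).$$
Also $|\mathcal A(t)|\le\sum d_i+|Z(t)|$. Therefore $L_\zeta(t)\ge\{c-o_P(1)\}H(t)$, uniformly over $t\le-t_0$. This completes the proof of (A.8).

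*Step 4: expansion.* Take $\zeta=0$. By (A.10) and the lower bound on $D''$, with probability tending to one $L$ is strictly convex on a fixed neighborhood of zero. Since $L(0)=0$, (A.8) shows that $L$ then has a unique global minimizer $\hat t$, and that $\hat t=o_P(1)$. For any random $\tilde t=o_P(1)$, (A.10), (A.11) and the bound on $D'''$ give
$$L'(\tilde t)=\frac pq\,\Xi+\tilde t\,\frac{pT}{q^2}\{1+o_P(1)\}. \tag{A.13}$$
Setting $L'(\hat t)=0$ proves the proposition. □

*Proof of Proposition 4.3.* Put $\delta=\beta_1-\beta_2$. By (3.2), for $\theta>0$,
$$\Lambda_n(\theta):=\log Ee^{-\theta\Xi/s_n}=\kappa\sum_ib_i^{\beta_1}\,h\Big(\frac{\theta a_ib_i^{-\delta}}{\kappa s_n}\Big). \tag{A.14}$$
It suffices to show that $\Lambda_n(\theta)$ converges to the log Laplace transform of the stated limit for every $\theta>0$. To see this, note that $X_n=\Xi/s_n$ has mean zero, so $E|X_n|=2EX_n^-\le2e^{\Lambda_n(1)}$. This gives both $E|\Xi|=O(s_n)$ and tightness. Boundedness of $\Lambda_n(2\theta)$ makes $e^{-\theta X_n}$ uniformly integrable. Every subsequential limit therefore has the stated Laplace transform on $(0,\infty)$, and this determines its law.

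*Case (i).* Regard each term of (A.14), multiplied by $N$, as a function of $\eta_i$. By (3.3), this function is bounded by $\theta^2a_i^2b_i^{2\beta_2-\beta_1}/(2p_1\kappa)$ and converges to that bound locally uniformly. Since $2\beta_2-\beta_1>-\gamma$, Lemma A.1 with $M=N$ gives
$$\Lambda_n(\theta)\to\frac{\theta^2\gamma B_\gamma(2\beta_2-\beta_1)}{2p_1\kappa}.$$

In the other two cases $\beta_1>0$ and $\delta>0$. We then set
$$M=N^{\beta_1/(\beta_1+\gamma)},\qquad\epsilon_n=(M/N)^{1/\gamma}=N^{-1/(\beta_1+\gamma)},$$
so that $M=\epsilon_n^{-\beta_1}\to\infty$.

*Case (ii).* Here $\epsilon_n^{-\delta}=\sqrt N$. For $i\le M$ we have $b_i\le C\epsilon_n$. Since $h(x)\le x$, these indices contribute at most
$$CM\epsilon_n^{\beta_2}/s_n=C\sqrt N/s_n\to0.$$
For $i>M$ we have $b_i\ge c\epsilon_n$, so the arguments of $h$ are uniformly $O(\sqrt N/s_n)=o(1)$. Consequently
$$\Lambda_n(\theta)=o(1)+\{1+o(1)\}\frac{\theta^2}{2p_1\kappa s_n^2}\sum_{i>M}a_i^2b_i^{-\gamma}.$$
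The terms with $i>N$ sum to $O(N)$. For $i\le N$ we have $a_i^2b_i^{-\gamma}=\eta_i^{-\gamma}+O(1)$. By (A.7), for any $M'\to\infty$ with $M'\le N$,
$$\sum_{i>M'}a_i^2b_i^{-\gamma}=\{1+o(1)\}N\log(N/M')+O(N). \tag{A.15}$$
Since $\log(N/M)=\gamma(\beta_1+\gamma)^{-1}\log N$, we obtain $\Lambda_n(\theta)\to\theta^2\gamma/\{2p_1\kappa(\beta_1+\gamma)\}$.

*Case (iii).* Here $s_n=\epsilon_n^{-\delta}$. By (3.3), the terms with $\eta_i>1$ sum to $O(N/s_n^2)=o(1)$. The other terms sum to $M^{-1}\sum_i\psi_n(\eta_i/\epsilon_n)$, where
$$\psi_n(z)=\kappa\tilde z^{\beta_1}h\Big(\frac{\theta\tilde z^{-\delta}}{\kappa(1+\epsilon_nz)}\Big)\mathbf 1\{\epsilon_nz\le1\},\qquad\tilde z=\frac z{1+\epsilon_nz}.$$
These functions converge locally uniformly to $\kappa z^{\beta_1}h(\theta z^{-\delta}/\kappa)$. On their support $z/2\le\tilde z\le z$, so (3.3) gives
$$\psi_n(z)\le C\min(z^{\beta_2},z^{2\beta_2-\beta_1})\le C\min(1,z^{-(\beta_1-2\beta_2)}).$$
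Since $\beta_1-2\beta_2>\gamma$, Lemma A.1 applies. The substitution $x=\theta z^{-\delta}/\kappa$ then gives
$$\Lambda_n(\theta)\to\kappa\gamma\int_0^\infty z^{\beta_1+\gamma-1}h(\theta z^{-\delta}/\kappa)\,dz=\frac{\gamma\kappa^{1-\alpha}\theta^\alpha}\delta\int_0^\infty h(x)x^{-\alpha-1}dx .$$
Integrate by parts twice. The boundary terms vanish by (3.3) and $0\le h'(x)\le\min(1,x)$, and the last integral equals
$$\frac1{\alpha(\alpha-1)}\int_0^\infty h''(x)x^{1-\alpha}dx=\frac{B(2-\alpha,\ \alpha-1+1/p_1)}{p_1\alpha(\alpha-1)}.$$
As $\delta\alpha=\beta_1+\gamma$, the limit is $K\theta^\alpha$. □

*Proof of Corollary 4.4.* Let $\Sigma_n=\sum a_i^2b_i^{2\beta_2-\beta_1}$. In case (i), apply Corollary 2.4 to $\Sigma_n$.

In case (ii), use (A.15) with $M'=\log N$. By (A.7), the terms with $i\le\log N$ contribute $O(N\log\log N)$. Thus $\Sigma_n\sim N\log N$, and the claim follows.

In case (iii), put $e=\beta_1-2\beta_2-\gamma>0$. By Theorem 2.3, one term with a large fixed index already gives $\Sigma_n\ge cN^{1+e/\gamma}$. But $s_n^2=N^{1+e/(\beta_1+\gamma)}$, which is $o(\Sigma_n)$. □

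*Proof of Theorem 5.2.* We use the notation of the proof of Proposition 4.2, with $q=1$, and with $p=1$ for GML or $p=2$ for GCV. Put
$$\mathcal R(t)=\sum_ib_{\lambda'i}^pz_i^2,\qquad\mathcal W(t)=\sum_ib_{\lambda'i}^{p-1}.$$
For large $n$, the permitted range is an interval $[t_-,\infty]$ with $t_-$ finite and $t_-\to-\infty$. On it $\mathcal W(t)=\nu+O(K_n)$. Chebyshev's inequality gives $\mathcal R(0)/\mathcal W(0)=1+O_P(n^{-1/2})$.

Let $\hat t$ be a minimizer. We first show that $\mathcal R(\hat t)/\nu\to1$ in probability. For $t<0$ we have $1-r_i(t)\le a_{\lambda'i}$. Hence the nonnegative variable $\mathcal R(0)-\mathcal R(t_-)$ has mean at most $pK_n$, and
$$\mathcal R(\hat t)\ge\mathcal R(t_-)=\nu\{1+o_P(1)\}.$$
For the upper bound, compare the criterion at $\hat t$ and at $0$. For GCV this gives $\mathcal R(\hat t)\le\mathcal R(0)\mathcal W(\hat t)^2/\mathcal W(0)^2$. For GML it gives
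$$\mathcal R(\hat t)\le\mathcal R(0)\exp\Big\{\nu^{-1}\sum_i\log(1/b_i)\Big\},$$
and the sum is $O(N)$ by the computation in (A.12). In both cases
$$\zeta:=\mathcal W(\hat t)/\mathcal R(\hat t)-1=o_P(1).$$

Next, minimizing the GCV criterion is equivalent to minimizing $y^2\mathcal R(t)-2y\mathcal W(t)$ jointly over $t$ and $y>0$. For GML the corresponding function is $y\mathcal R(t)-\nu\log y-\sum\log b_{\lambda'i}$. In both cases the optimal $y$ at $\hat t$ is $1+\zeta$. Holding $y$ at this value shows that $\hat t$ minimizes $L_\zeta$ over the permitted range. So $L_\zeta(\hat t)\le0$, and (A.8) gives $\hat t=o_P(1)$.

With probability tending to one, $\hat t$ is therefore an interior point and $L'(\hat t)+\zeta\mathcal A'(\hat t)=0$. On $[-1,1]$, both $\mathcal R'=\mathcal A'$ and $\mathcal W'$ are uniformly $O_P(N)$. Hence $\zeta=O_P(n^{-1/2}+|\hat t|N/n)$. Now (A.13) and $N=o(n)$ give
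$$\hat t=-\{1+o_P(1)\}\,\Xi/T+O_P(n^{-1/2})=-\Xi/T+o_P(N^{-1/2}).$$
The limits are thus those of Theorem 5.1 with $q=1$ and $v_1=2$. Finally, $B_\gamma(0)=(1-\gamma)\pi/\sin\pi\gamma$, and Corollary 4.6 gives the ratio of the two variances. □
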